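\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\map}{\bar\theta_n}
\newcommand{\Dc}{\mathscr{D}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{How bad can the Laplace approximation be?\\ Optimal finite-sample bounds for posterior probabilities, means and covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

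\begin{document}
\maketitle

\begin{abstract}
The Laplace approximation replaces a posterior by a Gaussian fitted at its mode. In dimension $d$ with $n$ observations, Kasprzak, Giordano and Broderick bounded its total variation and Wasserstein errors by explicit multiples of $d/\sqrt n$, and its covariance error by a multiple of $d^{3/2}/\sqrt n$. The first rate is known to be tight. But the best constants, and the best rate for covariances, have remained unknown. Under weaker assumptions, we prove closed-form finite-sample bounds that (1) attain the exact worst-case total variation and Wasserstein errors as the effective dimension grows, (2) compare the posterior and Laplace probabilities of every event through a single Gaussian shift, with a remainder of order $\sqrt{d/n}$, and (3) reduce the covariance error by a factor of $d$, to $\sqrt{d/n}$, and further to $d/n$ if a fourth derivative is bounded. Both covariance rates are optimal. Consequently, Laplace covariances and suitably enlarged Laplace credible sets can be certified even when $d^2\gg n$. Our main tool is an isoperimetric comparison inequality that takes the place of Pinsker's inequality.
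\end{abstract}

\section{Introduction}

\subsection{Motivation}
A user of the Laplace approximation reports Gaussian probabilities, means and covariances in place of posterior ones, and would like to know how large the resulting errors can be. \citet{kgb}, henceforth KGB, answered this question with bounds that are computed from the observed data and do not need a globally log-concave posterior.

Three difficulties remain. First, a numerical guarantee is only as good as its constants, and KGB point out that theirs are not the best possible. Second, a total variation bound can certify a $95\%$ credible set only if the bound is below $0.05$, which in general requires $n$ to be much larger than $d^2$. Third, their covariance bound vanishes only when $d^3\ll n$, and they explain that their method does not reach even the rate $d/\sqrt n$. We address these difficulties by determining the worst case that their assumptions allow.

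\subsection{Our contribution}
Let $X\sim\nu$ denote the centered and rescaled posterior, and let $\gamma=\mathcal N(0,\Sigma)$ be its Laplace approximation. Let $p\le d$ be the effective dimension, and let $\tau$, which is typically of order $n^{-1/2}$, bound the third derivative of the rescaled log-posterior near the mode. Write $\Phi$ for the standard normal distribution function. Omitting tail terms and factors that tend to one as $p\to\infty$ and $\tau\sqrt p\to0$, our bounds read
\begin{align*}
\nu(A)&\le\Phi\big(\Phi^{-1}(\gamma(A))+\tau p/2\big)+\tfrac{\sqrt\pi}{8}\,\tau\sqrt p\qquad\text{for every event }A,\\
\TV(\nu,\gamma)&\le 2\Phi(\tau p/4)-1,\qquad
W_1(\nu,\gamma)\le\tau p/2,\qquad
\|\Cov(X)-\Sigma\|_{\op}\le\tau\sqrt p .
\end{align*}
The exact statements hold for finite $n$ and $d$. They improve the three main theorems of KGB as follows.
\begin{itemize}
\item The total variation and Wasserstein bounds are attained, up to a factor $1+o(1)$, by a posterior that satisfies the assumptions of KGB. This holds whether $\tau p$ tends to zero, to a constant or to infinity.
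\item The remainder in the bound for events is of order $\sqrt{d/n}$, rather than $d/\sqrt n$. This yields valid credible sets beyond the threshold $d^2\asymp n$.
\item The covariance bound falls from order $\tau p^{3/2}$ to the optimal order $\tau\sqrt p$, with no additional assumption.
\item Except for covariances, we do not need the posterior to be log-concave even locally.
\end{itemize}
We also obtain the optimal covariance rate $d/n$ under a fourth-derivative bound, and a bound for general test functions in any dimension with the optimal leading constant.

\subsection{Related work}
Bounds of order $\sqrt{d^3/n}$, in some cases with an effective dimension in place of $d$, appear in \citet{dehaene}, \citet{helin} and \citet{spokoiny}. KGB obtained the order $d/\sqrt n$ by combining the log-Sobolev and Pinsker inequalities, and \citet{kbvm} gave an affine-invariant version. \citet[Theorem 2.5]{ks} unified these results through a free matrix parameter, which we adopt, and lowered the leading constant to $1/4$. Theirs is the best bound of this type that we know of.

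\citet{kskew} uses four derivatives to identify the leading term of the error for a given posterior when $d^2\lesssim n$. That work shows that the order $d/\sqrt n$ is unavoidable, treats general test functions, and bounds the covariance error by $O(d^2/n)$; see its Theorem 2.12 and Corollary 2.16. \citet{kk} expand expectations of smooth functions with terms governed by powers of $d/n$. Their remainder, $O(d^{L+1}/n^L)$, has an unspecified constant and uses a Taylor expansion of order $2L+2$, so that more smoothness is needed as $d$ approaches $n$. That paper and \citet{pk} also construct more accurate non-Gaussian approximations, whereas we study the Laplace approximation itself. Table~\ref{tab} summarizes the closest results.

\begin{table}[t]
\centering\small
\caption{Comparison with \citet{kgb}, \citet{kskew} and \citet{ks}. The first row is the coefficient of $\tau p$ in the total variation bound when $p$ is large and $\tau p$ is small.}\label{tab}
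\begin{tabular}{lcccc}
\toprule
& Present work & KGB25 & K23 & KS25\\
\midrule
Total variation constant & $1/\sqrt{8\pi}$ (optimal) & $\sqrt3/4$ & $1/\sqrt8$ & $1/4$\\
Covariance, three derivatives & $\sqrt{d/n}$ (optimal) & $\sqrt{d^3/n}$ & -- & --\\
Covariance, four derivatives & $d/n$ (optimal) & $\sqrt{d^3/n}$ & $d^2/n$ & --\\
Exact worst case at $d^2\asymp n$ & \checkmark & -- & -- & --\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools have precedents. \citet[Theorem 4.1]{gll} used isoperimetry to show that two strongly log-concave measures with a Lipschitz log-density ratio are at least as hard to distinguish as two shifted Gaussians, in the sense of \citet{drs}. Our Proposition~\ref{prop:main} extends this comparison by replacing the Lipschitz condition with an integral of the excess gradient. Its proof combines a rearrangement in the manner of \citet{ehrhard} with Stein's equation. Enclosing a covariance between the Cram\'er--Rao and Brascamp--Lieb bounds is a known device \citep{cp}, and \citet{db} applied the latter inequality to univariate posteriors. Our extremal cubic is a Chebyshev form, as studied by \citet{aku}.

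\subsection{Structure of the paper}
Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the main bounds and their optimality, and Section~\ref{sec:disc} interprets them. Section~\ref{sec:tech} outlines the proofs. Section~\ref{sec:further} contains further results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Setup, assumptions and notation}\label{sec:setup}

\subsection{Setup}
The data are fixed throughout. The posterior on $\R^d$ has density $\Pi_n=e^{L_n}\pi_0/z_n$, where $\pi_0$ is a prior density and $L_n$ is a generalized log-likelihood. Put $\overline L_n=\log\Pi_n$. Let $\map$ be a maximum a posteriori (MAP) point at which $\overline L_n$ is twice differentiable, with $H:=-\overline L_n''(\map)$ positive definite. Primes denote gradients, Hessians and higher derivatives. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\op}$ for the spectral norm, and $\|\cdot\|^*$ for the supremum of a multilinear form over unit vectors.

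Choose any symmetric positive definite matrix $D$ for which $\Sigma:=DH^{-1}D$ satisfies $\|\Sigma\|_{\op}=1$. For $\tilde\theta_n\sim\Pi_n$, set
\[
X:=D(\tilde\theta_n-\map),\qquad \nu:=\text{the law of }X,\qquad \gamma:=\mathcal N(0,\Sigma),\qquad p:=\Tr\Sigma\in[1,d].
\]
The choice $D=H^{1/2}$ gives affine-invariant statements with $p=d$. The density of $\nu$ is proportional to $e^{-V}$, where
\[
V(x):=\overline L_n(\map)-\overline L_n(\map+D^{-1}x)=:\tfrac12x^T\Sigma^{-1}x+r(x).
\]
We write $\TV(\nu,\gamma)=\sup_A|\nu(A)-\gamma(A)|$, and $W_1,W_2$ for the Euclidean Wasserstein distances.

\subsection{Assumption made throughout the paper}
\begin{assumption}\label{a1}
There are $\tau>0$ and $R>\sqrt p$, with $\eta:=\tau R\le1$, such that $r$ is continuously differentiable on $B:=\{x:\|x\|<R\}$ and $\|r'(x)\|\le\tau\|x\|^2/2$ on $B$.
\end{assumption}
\begin{remark}
This assumption does not make $V$ convex on $B$. For example, take $d=1$ and $r'(x)=\tau x^2\sin(Nx)/2$ with $N$ large.
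\end{remark}

\subsection{Additional assumption for covariances}
\begin{assumption}\label{a2}
With the same $\tau$ and $R$, we have $\eta<1$, $r\in C^2(B)$ and $\|r''(x)\|_{\op}\le\tau\|x\|$ on $B$.
\end{assumption}
\begin{remark}\label{rem:dict}
Both assumptions follow from those of KGB. Let $J=H/n$, with smallest eigenvalue $\lambda$. Their Assumptions 3--5 require $\|\overline L_n'''\|^*\le n\overline M_2$ within distance $\bar\delta$ of $\map$, together with $\Tr(J^{-1})<n\bar\delta^2$ and $\bar\delta\,\overline M_2<\lambda$. By Taylor's theorem, Assumptions~\ref{a1} and~\ref{a2} then hold with
\[
D=\sqrt{n\lambda}\,I,\qquad p=\lambda\Tr(J^{-1}),\qquad \tau=\frac{\overline M_2}{\lambda^{3/2}\sqrt n},\qquad R=\bar\delta\sqrt{n\lambda},\qquad \eta=\frac{\bar\delta\,\overline M_2}{\lambda}.
\]
Our results therefore cover the exponential families and generalized linear models treated in their Section 2.6.
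\end{remark}

\subsection{Additional notation}
Define
\[
K:=\min\Big\{\frac1{1-\eta/2},\ 1+4\tau\sqrt p\Big\}\in[1,2],\qquad
a:=\frac{K\tau p}2,\qquad \varepsilon:=\frac{\sqrt\pi}{8}K\tau\sqrt p .
\]
For $c\in\R$ and $u\in[0,1]$, let $T_c(u):=\Phi(\Phi^{-1}(u)+c)$. The tail terms in our bounds are
\[
\Dc:=e^{-(R-\sqrt p)^2/2},\qquad
\Dc_1:=e^{-\left(\sqrt{1-\eta/2}\,(R-1)-\sqrt p\right)_+^2/2},\qquad
t_k:=\E\big[\|X\|^k\mathbf 1_{\{X\notin B\}}\big].
\]
Explicit bounds on $t_k$ are given in Section~\ref{sec:comp}. Finally, $\nu_B$ and $\gamma_B$ denote $\nu$ and $\gamma$ conditioned on $B$.

\section{Main results}\label{sec:main}

\subsection{Control over probabilities and the total variation distance}
\begin{theorem}\label{thm:tv}
Suppose that Assumption~\ref{a1} holds. Then every Borel set $A\subseteq\R^d$ satisfies
\begin{equation}\label{eq:events}
T_{-a}(\gamma(A))-\varepsilon-t_0-\Dc\ \le\ \nu(A)\ \le\ T_a(\gamma(A))+\varepsilon+t_0+\Dc .
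\end{equation}
Moreover,
\begin{equation}\label{eq:tv}
\TV(\nu,\gamma)\le 2\Phi(a/2)-1+\varepsilon+\max\{t_0,\Dc\}.
\end{equation}
\end{theorem}

\subsection{Control over the 1-Wasserstein distance}
\begin{theorem}\label{thm:w}
Suppose that Assumption~\ref{a1} holds and $t_1<\infty$. Then
\[
\|\E X\|\le W_1(\nu,\gamma)\le\frac{K\tau}2\sqrt{p(p+2)}+2t_1+2(R+2)\Dc .
\]
\end{theorem}

\subsection{Control over the difference of covariances}
\begin{theorem}\label{thm:cov}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold and $t_2<\infty$. Then
\[
\|\Cov(X)-\Sigma\|_{\op}\le\tau\sqrt{Kp}+\frac{K\tau^2p}{1-\eta}+3\Dc_1+4t_2 .
\]
\end{theorem}

\subsection{Optimality of the bounds}
For given $(\Sigma,\tau,R)$, let $\mathcal P_1$ be the class of laws $\nu$ that are concentrated on $B$ and satisfy Assumption~\ref{a1}. Let $\mathcal P_2\subseteq\mathcal P_1$ contain those that also satisfy Assumption~\ref{a2}. Let $\mathcal P_3\subseteq\mathcal P_2$ contain those with $r\in C^3(B)$ and $\|r'''\|^*\le\tau$ on $B$, which is the smoothness condition of KGB.

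\begin{theorem}\label{thm:opt}
Fix $\eta\in(0,1)$. Consider any sequence of triples $(d,\Sigma,\tau)$ with $\|\Sigma\|_{\op}=1$, $p\to\infty$ and $\tau\sqrt p\to0$, and put $R=\eta/\tau$. Then the following hold.
\begin{enumerate}
\item[(i)] For $j=1,2,3$,
\[
\sup_{\nu\in\mathcal P_j}\TV(\nu,\gamma)=(1+o(1))\big(2\Phi(\tau p/4)-1\big).
\]
\item[(ii)] For $j=1,2,3$, the suprema over $\mathcal P_j$ of $W_1(\nu,\gamma)$ and of $\|\E X\|$ both equal $(1+o(1))\,\tau p/2$.
\item[(iii)] There are $\nu\in\mathcal P_3$, a unit vector $e$ and $m=(1+o(1))a$ such that $\nu(A)=T_m(\gamma(A))+O(\tau\sqrt p)$, uniformly over the half-spaces $A=\{x:\langle e,x\rangle>t\}$, $t\in\R$.
\item[(iv)] The supremum of $\|\Cov(X)-\Sigma\|_{\op}$ over $\mathcal P_2$ equals $(1+o(1))\tau\sqrt p$. Its supremum over $\mathcal P_3$ is at least $(\frac12-o(1))\tau\sqrt p$.
\end{enumerate}
\end{theorem}

\begin{remark}
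The examples in $\mathcal P_3$ are generalized posteriors covered by the theorems of KGB. In the notation of Remark~\ref{rem:dict}, take the uniform prior on $\{\|\theta\|\le\bar\delta\}$. Put $L_n(\theta)=-V(D\theta)$ on this ball and $L_n=-R^2/3$ outside it. Since $V(x)\ge\|x\|^2/3$ on $B$, the MAP and the maximum likelihood estimator both equal zero, and their separation condition holds with $\bar\kappa=\lambda\bar\delta^2/3$.
\end{remark}

\section{Discussion of the bounds}\label{sec:disc}

\subsection{Dependence on the sample size $n$ and the dimension $d$}
Suppose that $\lambda$, $\overline M_2$ and $\bar\delta$ are of constant order, that $\eta$ stays away from one, and that the tail terms are negligible. Then $a=O(d/\sqrt n)$, whereas $\varepsilon$ and the covariance error are $O(\sqrt{d/n})$. Theorem~\ref{thm:opt} describes the whole transition at the critical dimension. If $\tau p\to c$, the worst total variation error converges to $2\Phi(c/4)-1$. If $\tau p\to0$, it is asymptotic to $\tau p/\sqrt{8\pi}$.

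\subsection{Computability}\label{sec:comp}
Our bounds need no inputs beyond those of KGB. Under their assumptions, their Appendix D.5 bounds every $t_k$ explicitly. In particular, it shows that $t_0$ is at most half of the term $A_2n^{d/2}e^{-n\bar\kappa}$ in their total variation bound. To keep the present paper self-contained, we record a variant of their argument that involves only the MAP.

\begin{lemma}\label{lem:tail}
Suppose that Assumption~\ref{a1} holds and that $L_n(\theta)\le L_n(\map)-n\kappa$ whenever $\|D(\theta-\map)\|\ge R$. Then
\[
t_k\le\frac{(\det H)^{1/2}\,e^{\eta p/6-n\kappa}}{(2\pi)^{d/2}\,\pi_0(\map)\,(1-\Dc)}\int\|D(\theta-\map)\|^k\pi_0(\theta)\,d\theta .
\]
\end{lemma}
Typically $\kappa$ is of constant order and the factors multiplying $e^{-n\kappa}$ are $e^{O(d\log n)}$. The tails are then exponentially small whenever $d\log n=o(n)$.

\subsection{Our total variation bound is smaller in every dimension}
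In our notation, the leading term in the total variation bound of KGB is at least $\sqrt3\,\tau p/(4\sqrt{1-\eta})$. Inserting Assumption~\ref{a2} into \citet[Theorem 2.5]{ks} gives a leading term of at least $\tau(p+1)/(4\sqrt{1-\eta})$. Since $K\le(1-\eta)^{-1/2}$ and $2\Phi(a/2)-1\le a/\sqrt{2\pi}$, we have, for every $p\ge1$,
\[
2\Phi(a/2)-1+\varepsilon\le\frac{\tau\,(0.1995\,p+0.2216\sqrt p)}{\sqrt{1-\eta}}<\frac{\tau\min\{\sqrt3\,p,\ p+1\}}{4\sqrt{1-\eta}} .
\]
The last step uses $0.4211<\sqrt3/4$ and $0.0505\,p+0.25\ge0.224\sqrt p$. Our tail term is also smaller than that of KGB. Hence \eqref{eq:tv} is strictly smaller than their bound whenever their theorem applies.

\subsection{Our bounds calibrate credible sets}
Let $\gamma(A)\ge1-\alpha$, and let $A^a$ be the open $a$-neighborhood of $A$. Gaussian isoperimetry gives $\gamma(A^a)\ge T_a(1-\alpha)$, so \eqref{eq:events} yields
\[
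\nu(A^a)\ge1-\alpha-\varepsilon-t_0-\Dc .
\]
The same conclusion holds for any set of Laplace probability $T_a(1-\alpha)$, whatever its shape. When $\tau\sqrt p\to0$, the loss $\varepsilon$ vanishes and the margin $a$ is small compared with the typical norm $\sqrt p$ of $X$. For the half-spaces in Theorem~\ref{thm:opt}(iii), a margin of $(1-o(1))a$ is necessary at any fixed level $\alpha$.

\subsection{Our bounds separate the covariance error from the mean error}
KGB control covariances through the uncentered quantity $\|\E XX^T-\Sigma\|_{\op}$, which they bound at order $\tau p^{3/2}+\tau^2p^2$. Since $\E XX^T=\Cov(X)+\E X(\E X)^T$, Theorems~\ref{thm:w} and~\ref{thm:cov} improve this to $\tau\sqrt p+\tau^2p^2$. The examples in Appendix~\ref{app:opt} show that neither term can be removed. The second term is due to the mean alone, and it is absent from the covariance error.

\section{Our proof techniques}\label{sec:tech}
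We follow KGB in treating $B$ and its complement separately. Inside $B$, however, passing through the Kullback--Leibler divergence loses too much: Pinsker's inequality is off by a factor $\sqrt{\pi/2}$ even for a small shift of a Gaussian, and it is uninformative for a large one. We prove instead that, for every event $A$ and every $c\ge0$,
\begin{equation}\label{eq:key}
\nu_B(A)\le T_c(\gamma_B(A))+\sqrt{\pi/8}\int\big(\|r'\|-c\big)_+\,d\nu_B .
\end{equation}
Isoperimetry reduces this inequality to one dimension, where it follows from Stein's equation. Only the isoperimetry of $\gamma_B$ is used, which is why $V$ need not be convex.

The integral in \eqref{eq:key} is taken under the posterior, so it must be made computable. We show that, under $\nu_B$, the variable $\|X\|^2-\tau\|X\|^3/2$ is dominated by a $\chi^2_p$ variable in the increasing convex order. The proof uses the divergence theorem and a maximum principle. It follows that $\|r'\|$ exceeds $a$ by only $O(\tau\sqrt p)$ on average, and we take $c=a$. For Theorem~\ref{thm:w} we use the transportation argument of KGB with the roles of the two measures exchanged, together with this $\chi^2_p$ comparison.

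For covariances we avoid couplings. We show directly that the covariance of $\nu_B$ equals $\Sigma-\Sigma Q\Sigma$ up to $O(\tau^2p)$ and a boundary term, where $Q=\int r''\,d\nu_B$.

\section{Further results}\label{sec:further}

\subsection{Control over covariances with a fourth derivative}
\begin{theorem}\label{thm:four}
In the setting of Theorem~\ref{thm:cov}, suppose also that $r\in C^4(B)$ and $\|r''''\|^*\le\tau_4$ on $B$. Then
\[
\|\Cov(X)-\Sigma\|_{\op}\le Kp\Big(\frac{\tau_4}2+\frac{2\tau^2}{1-\eta}\Big)+3\Dc_1+4t_2 .
\]
Along the sequences of Theorem~\ref{thm:opt}, there are laws in $\mathcal P_3$ with $\tau_4=\tau^2$ for which the left-hand side is at least $(\frac16-o(1))\tau^2p$.
\end{theorem}
\begin{remark}
If $\|\overline L_n''''\|^*\le nM$ near the MAP, then $\tau_4=M/(n\lambda^2)$ in the setting of Remark~\ref{rem:dict}. The bound is then of order $d/n$.
\end{remark}

\subsection{Control over general test functions}
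KGB ask for a multivariate counterpart of their univariate bound for general test functions. \citet{kskew} gives one using four derivatives. The next result needs only Assumption~\ref{a1}.

\begin{theorem}\label{thm:test}
Suppose that Assumption~\ref{a1} holds with $\eta\le1/2$, and put
\[
b:=\frac\tau2\sqrt{p(p+2)}\,\min\Big\{\frac1{1-\eta},\ 1+8\tau\sqrt p\Big\}.
\]
For every $\nu$-integrable $g$ with $\int g\,d\gamma=0$ and $\int g^2d\gamma\le1$,
\[
|\E g(X)|\le\frac{\sqrt{e^{b^2}-1}+\sqrt{\Dc}}{\sqrt{1-\Dc}}+\E\big[|g(X)|\mathbf 1_{\{X\notin B\}}\big].
\]
\end{theorem}
\begin{remark}
The last term is bounded exactly as in Lemma~\ref{lem:tail}. If $p\to\infty$ and $\tau p\to0$, the leading term is $(1+o(1))\tau p/2$. By Theorem~\ref{thm:opt}(ii), this is attained by a linear $g$.
\end{remark}

\section{Example applications}\label{sec:ex}

\subsection{Our bounds certify credible sets at the critical dimension}
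Take $p=1000$, $\tau=10^{-3}$ and $R=100$, and suppose that the tail moments $t_k$ are negligible. Then $a\approx0.526$ and $\varepsilon\approx0.0074$. The total variation bounds of KGB, of \citet{ks} and of Theorem~\ref{thm:tv} are about $0.456$, $0.264$ and $0.215$. For a set of Laplace probability $0.99$, the first two guarantee posterior probabilities of $0.533$ and $0.726$, while \eqref{eq:events} guarantees $0.956$. Theorem~\ref{thm:cov} bounds the covariance error by $0.034$, while the corresponding bound of KGB exceeds $60$.

\subsection{Our bounds certify covariances beyond $d=\sqrt n$: logistic regression}
Example 1 of KGB is logistic regression with a standard Gaussian design and prior, in the range $d^{3/2}\le n\le e^{\sqrt d}$. They verify that, with high probability, $\overline M_2$ is bounded, $\lambda$, $\bar\delta$ and $\bar\kappa$ are bounded away from zero, and the tails are exponentially small. On that event, Theorem~\ref{thm:cov} gives
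\[
\big\|n\Cov(\tilde\theta_n)-J^{-1}\big\|_{\op}=O\big(\sqrt{d/n}\big).
\]
This tends to zero throughout their range, which extends to $d=n^{2/3}$. The covariance bounds of KGB and of \citet{kskew} require $d=o(n^{1/3})$ and $d=o(n^{1/2})$, respectively.

\section{Conclusions and future work}\label{sec:concl}
Under a third-derivative bound, the posterior is essentially no easier to distinguish from its Laplace approximation than $\mathcal N(\tau p/2,1)$ is from $\mathcal N(0,1)$, and this comparison is attained. The covariance is accurate on the much smaller scale $\tau\sqrt p$.

Some questions remain. Our upper bounds hold in every dimension, but we prove optimality of the constants only as $p\to\infty$. Over the class $\mathcal P_3$, we determine the covariance constant only up to a factor of two. Finally, as in earlier work, evaluating $\tau$ for a given model can be expensive.

\appendix

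\section{Introductory arguments for the proofs}
We write $\E_B$, $\PP_B$, $\Var_B$ and $\Cov_B$ for quantities computed with $X\sim\nu_B$, and $\varphi$ for the standard normal density.

\subsection{Known inequalities}
Let $\mu$ be a probability measure with density proportional to $e^{-F}$ on an open convex set, where $F$ is $C^2$ and $F''\succeq\alpha I$ for some $\alpha>0$. We use the following facts.

\emph{Isoperimetry} \citep{bakry,bobkov}. For a Borel set $A$ with open $\ell$-neighborhood $A^\ell$,
\begin{equation}\label{eq:iso}
\mu(A^\ell)\ge T_{\ell\sqrt\alpha}(\mu(A)).
\end{equation}

\emph{Transportation and log-Sobolev inequalities} \citep{bl2000}. If $d\tilde\mu=e^fd\mu$ is a probability measure with $f\in C^1$, then
\begin{equation}\label{eq:lsi}
\frac\alpha2W_2(\tilde\mu,\mu)^2\le\KL(\tilde\mu\|\mu)\le\frac1{2\alpha}\int\|f'\|^2d\tilde\mu .
\end{equation}

\emph{Brascamp--Lieb inequality} \citep{brascamp,bl2000}. For Lipschitz $g$,
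\begin{equation}\label{eq:bl}
\Var_\mu(g)\le\int (g')^T(F'')^{-1}g'\,d\mu\le\frac1\alpha\int\|g'\|^2d\mu .
\end{equation}
These apply to $\gamma$ and $\gamma_B$ with $\alpha=1$. Under Assumption~\ref{a2} they apply to $\nu_B$ with $\alpha=1-\eta$. Gaussian concentration \citep{ledoux} gives $\gamma(\|x\|\ge s)\le e^{-(s-\sqrt p)^2/2}$ for $s\ge\sqrt p$, and hence
\begin{equation}\label{eq:gtail}
\gamma(B^c)\le\Dc,\qquad\int_{B^c}\|x\|\,d\gamma\le\big(R+\sqrt{\pi/2}\big)\Dc .
\end{equation}

\emph{Stein's equation} \citep[Lemmas 2.2 and 2.3]{cgs}. For $z\in\R$, the function $k_z(s):=\Phi(s\wedge z)(1-\Phi(s\vee z))/\varphi(s)$ is $1$-Lipschitz and satisfies, for $s\ne z$,
\begin{equation}\label{eq:stein}
k_z'(s)-sk_z(s)=1-\Phi(z)-\mathbf 1_{\{s>z\}},\qquad 0\le k_z\le\sqrt{\pi/8}.
\end{equation}

\subsection{Comparison with a Gaussian shift}
\begin{proposition}\label{prop:main}
Let $\mu$ be a probability measure on $B$ that satisfies \eqref{eq:iso} with $\alpha=1$. Let $d\tilde\mu=e^fd\mu$ be a probability measure, where $f\in C^1(B)$ has a bounded gradient. Then, for every Borel set $A$ and every $c\ge0$,
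\[
\tilde\mu(A)\le T_c(\mu(A))+\sqrt{\pi/8}\int\big(\|f'\|-c\big)_+\,d\tilde\mu .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: rearrangement.} Let $G\sim\mathcal N(0,1)$ and $h(s):=\inf\{t:\mu(f\le t)\ge\Phi(s)\}$. The function $h$ is bounded and nondecreasing, and $h(G)$ has the law of $f$ under $\mu$. For $\ell>0$ and $x\in B$, put
\[
f_\ell(x):=\inf\{f(y):y\in B,\ \|y-x\|<\ell\}.
\]
With $L:=\sup_B\|f'\|$, we have $0\le f-f_\ell\le L\ell$, and $(f-f_\ell)/\ell\to\|f'\|$ pointwise as $\ell\downarrow0$. The set $\{f_\ell\le h(s)\}$ contains every point of $B$ in the $\ell$-neighborhood of $\{f\le h(s)\}$. By \eqref{eq:iso},
\begin{equation}\label{eq:quant}
\mu(f_\ell\le h(s))\ge\Phi(s+\ell)\qquad\text{for all }s\in\R .
\end{equation}
Since $f\le f_\ell+L\ell$, this gives $h(s+\ell)\le h(s)+L\ell$, so $h$ is Lipschitz. Inequality \eqref{eq:quant} also says that $f_\ell$ is stochastically dominated by $h(G-\ell)$. Thus, if $\psi\ge0$ is continuous with antiderivative $\Psi$,
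\[
\E\big[\Psi(h(G))-\Psi(h(G-\ell))\big]\le\int\big[\Psi(f)-\Psi(f_\ell)\big]d\mu .
\]
Divide by $\ell$ and let $\ell\downarrow0$. Dominated convergence gives
\begin{equation}\label{eq:coarea}
\E\big[\psi(h(G))h'(G)\big]\le\int\psi(f)\|f'\|\,d\mu .
\end{equation}
Each side is the integral of $\psi$ against a finite Borel measure on $\R$. Therefore \eqref{eq:coarea} extends to all Borel $\psi\ge0$.

\emph{Step 2: the excess gradient.} Let $E$ be the Borel set of points at which $h'$ exists and exceeds $c$. If $s\in E$, then $h'(s)>0$, and monotonicity gives $h(s')\ne h(s)$ for all $s'\ne s$. Hence $h^{-1}(h(E))=E$. The set $h(E)$ is Borel, as the injective continuous image of a Borel set. Take $\psi(t)=e^t\mathbf 1_{h(E)}(t)$. Using \eqref{eq:coarea} and $\E\psi(h(G))=\int\psi(f)d\mu$, we obtain
\begin{equation}\label{eq:excess}
\begin{split}
\E\big[e^{h(G)}(h'(G)-c)_+\big]&=\E\big[\psi(h(G))(h'(G)-c)\big]\\
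&\le\int\psi(f)(\|f'\|-c)\,d\mu\le\int(\|f'\|-c)_+\,d\tilde\mu .
\end{split}
\end{equation}

\emph{Step 3: reduction to a half-line.} Let $S$ have the probability density $e^h\varphi$. The claim is trivial if $\mu(A)\in\{0,1\}$. Otherwise choose $t$ with $\mu(A)=1-\Phi(t)$. Then
\begin{align*}
\tilde\mu(A)&\le e^{h(t)}\mu(A)+\int(e^f-e^{h(t)})_+\,d\mu\\
&=e^{h(t)}\PP(G>t)+\E\big(e^{h(G)}-e^{h(t)}\big)_+=\PP(S>t).
\end{align*}

\emph{Step 4: Stein's equation.} Let $k=k_{t-c}$. The function $k(s-c)e^{h(s)}\varphi(s)$ is absolutely continuous and vanishes at $\pm\infty$. Integrating its derivative gives
\[
\E\big[k'(S-c)+(h'(S)-S)k(S-c)\big]=0.
\]
Combining this with \eqref{eq:stein}, we find
\[
\PP(S>t)-\big(1-\Phi(t-c)\big)=\E\big[(h'(S)-c)k(S-c)\big]\le\sqrt{\pi/8}\ \E(h'(S)-c)_+ .
\]
Here $1-\Phi(t-c)=T_c(\mu(A))$, and the last expectation is the left-hand side of \eqref{eq:excess}.
\end{proof}

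\subsection{Comparison with a chi-squared law}
Let $\chi$ have the $\chi^2_p$ law, that is, the gamma law with shape $p/2$ and scale $2$.

\begin{lemma}\label{lem:rad}
Under Assumption~\ref{a1}, let $U:=\|X\|^2-\tau\|X\|^3/2$. Then $\E_BF(U)\le\E F(\chi)$ for every nondecreasing convex $F$ on $[0,\infty)$. Moreover,
\begin{gather}
\E_B\|X\|^2\le Kp,\qquad\E_B\|X\|^4\le K^2p(p+2),\qquad\E_B\big(\|X\|^2-Kp\big)_+\le K\sqrt{p/2},\label{eq:mom}\\
\PP_B(\|X\|>R-1)\le\Dc_1 .\label{eq:shell}
\end{gather}
\end{lemma}

\begin{proof}
Let $w(s)=s^2-\tau s^3/2$, so that $U=w(\|X\|)$. Since $\tau R\le1$, we have $0<sw'(s)\le2w(s)$ on $(0,R)$. Let $q$ be the density of $\nu_B$, and let $\rho$ be the density of $U$, which is continuous on $(0,w(R))$. On $B$,
\[
\operatorname{div}\big(q(x)\Sigma x\big)=q(x)\big(p-\|x\|^2-\langle\Sigma x,r'(x)\rangle\big)\le q(x)\big(p-w(\|x\|)\big).
\]
Since $0\le x^T\Sigma x\le\|x\|^2$, the outward flux of the field $q(x)\Sigma x$ through the sphere of radius $s<R$ is nonnegative and at most
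\[
s\int_{\|x\|=s}q=sw'(s)\rho(w(s))\le2w(s)\rho(w(s)).
\]
Apply the divergence theorem on $\{\|x\|<R'\}$ and on $\{s<\|x\|<R'\}$, and let $R'\uparrow R$. Writing $c=w(s)$, we get
\begin{equation}\label{eq:div}
\E_BU\le p,\qquad\E_B\big[(U-p)\mathbf 1_{\{U>c\}}\big]\le2c\rho(c)\quad\text{for }0<c<w(R).
\end{equation}
For $\chi$, both relations hold with equality, because its density $\rho_\chi$ satisfies $(2c\rho_\chi(c))'=(p-c)\rho_\chi(c)$.

Put $\Delta(c):=\E_B(U-c)_+-\E(\chi-c)_+$. This function is continuous on $[0,\infty)$. On $(0,w(R))$ it satisfies $\Delta'(c)=\PP(\chi>c)-\PP_B(U>c)$ and $\Delta''=\rho-\rho_\chi$. Thus \eqref{eq:div} gives
\[
\Delta(c)\le(c-p)\Delta'(c)+2c\Delta''(c)\qquad\text{for }0<c<w(R).
\]
Also $\Delta(0)\le0$, and $\Delta\le0$ on $[w(R),\infty)$. A positive maximum of $\Delta$ would therefore lie in $(0,w(R))$, with $\Delta'=0$ and $\Delta''\le0$ there, contradicting the last display. Hence $\Delta\le0$. Every nondecreasing convex $F$ is a constant plus a nonnegative mixture of the functions $(\cdot-c)_+$, $c\ge0$, so the first claim follows.

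For \eqref{eq:mom}, note that on $B$ we have $\|X\|^2\le\zeta(U)$ for each of the increasing convex functions
\[
\zeta_1(u)=\frac u{1-\eta/2},\qquad\zeta_2(u)=u+\sqrt2\,\tau u^{3/2}.
\]
For $\zeta_2$ this follows from $\|X\|^2=U+\tau\|X\|^3/2$ and $\|X\|^2\le2U$. Now $\E\chi=p$ and $\Var\chi=2p$. Since $p\ge1$, the Cauchy--Schwarz and Jensen inequalities give
\[
\E\chi^{3/2}\le p\sqrt{p+2}\le\sqrt3\,p^{3/2},\qquad\Var(\chi^{3/2})\le p(p+2)(p+4)-p^3\le14p^2 .
\]
So $\zeta_2(\chi)$ has mean at most $p(1+\sqrt6\,\tau\sqrt p)$ and standard deviation at most $\sqrt{2p}\,(1+\sqrt{14}\,\tau\sqrt p)$. By the definition of $K$, one of the two functions $\zeta$ therefore satisfies
\[
\E\zeta(\chi)\le Kp,\qquad\Var\zeta(\chi)\le2K^2p .
\]
Apply the first claim to $F=\zeta$, $F=\zeta^2$ and $F=(\zeta-Kp)_+$. In the third case use $\E(Y-\E Y)_+\le\frac12\sqrt{\Var Y}$ with $Y=\zeta(\chi)$. This proves \eqref{eq:mom}.

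Finally, $\|X\|>R-1$ implies $U\ge c_0:=(1-\eta/2)(R-1)^2$. If $c_0\le p$, then \eqref{eq:shell} is trivial. Otherwise, the first claim with $F(u)=e^{(1-p/c_0)u/2}$ and Markov's inequality give
\[
\PP_B(U\ge c_0)\le(c_0/p)^{p/2}e^{-(c_0-p)/2}\le e^{-(\sqrt{c_0}-\sqrt p)^2/2},
\]
where we used $\log\sqrt{c_0/p}\le\sqrt{c_0/p}-1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}
Restricting the normalizing integral to $\map+D^{-1}B$ gives
\[
z_n\ge e^{L_n(\map)}\pi_0(\map)(2\pi)^{d/2}(\det H)^{-1/2}\,\gamma(B)\int e^{-r}d\gamma_B .
\]
On $B$ we have $|r(x)|\le\tau\|x\|^3/6\le\eta\|x\|^2/6$. Also $\int\|x\|^2d\gamma_B\le p$, so Jensen's inequality bounds the last integral below by $e^{-\eta p/6}$. Outside $\map+D^{-1}B$ we have $\Pi_n\le e^{L_n(\map)-n\kappa}\pi_0/z_n$. The lemma follows by integration and \eqref{eq:gtail}.\qed

\section{Proofs of Theorems \ref{thm:tv}, \ref{thm:w} and \ref{thm:cov}}

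\subsection{Proof of Theorem~\ref{thm:tv}}
\emph{Controlling the inner region.} Proposition~\ref{prop:main}, with $\mu=\gamma_B$ and $\tilde\mu=\nu_B$, gives \eqref{eq:key}. By Assumption~\ref{a1} and \eqref{eq:mom},
\[
\sqrt{\pi/8}\ \E_B\big(\|r'(X)\|-a\big)_+\le\sqrt{\pi/8}\ \frac\tau2\,\E_B\big(\|X\|^2-Kp\big)_+\le\varepsilon .
\]
Hence $\nu_B(A)\le T_a(\gamma_B(A))+\varepsilon$ for every $A$. Since $\sup_z\{\Phi(z+a)-\Phi(z)\}=2\Phi(a/2)-1$, it follows that $\TV(\nu_B,\gamma_B)\le2\Phi(a/2)-1+\varepsilon$.

\emph{Controlling the outer region.} Let $g_0=\gamma(B^c)\le\Dc$. Integrating the minimum of the two densities over $B$ gives
\[
1-\TV(\nu,\gamma)\ge\big(1-\max\{t_0,g_0\}\big)\big(1-\TV(\nu_B,\gamma_B)\big),
\]
which proves \eqref{eq:tv}. The function $T_a$ is increasing and concave, with $T_a(0)=0$. Therefore
\[
(1-g_0)T_a(\gamma_B(A))\le T_a\big((1-g_0)\gamma_B(A)\big)\le T_a(\gamma(A)),
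\]
and so $T_a(\gamma_B(A))\le T_a(\gamma(A))+g_0$. Together with $\nu(A)\le\nu_B(A)+t_0$, this gives the upper bound in \eqref{eq:events}. The lower bound follows by passing to $A^c$, since $1-T_a(1-u)=T_{-a}(u)$.\qed

\subsection{Proof of Theorem~\ref{thm:w}}
By \eqref{eq:lsi} for $\gamma_B$ and by \eqref{eq:mom},
\begin{equation}\label{eq:w2}
W_1(\nu_B,\gamma_B)\le W_2(\nu_B,\gamma_B)\le\big(\E_B\|r'(X)\|^2\big)^{1/2}\le\frac{K\tau}2\sqrt{p(p+2)} .
\end{equation}
If $g$ is $1$-Lipschitz with $g(0)=0$, then
\[
|\E g(X)-\E_Bg(X)|=\big|\E[g(X)\mathbf 1_{\{X\notin B\}}]-t_0\E_Bg(X)\big|\le t_1+Rt_0\le2t_1.
\]
Thus $W_1(\nu,\nu_B)\le2t_1$. The same argument and \eqref{eq:gtail} give $W_1(\gamma,\gamma_B)\le2(R+2)\Dc$. The triangle inequality completes the bound on $W_1$, and linear test functions give the bound on $\|\E X\|$.\qed

\subsection{Proof of Theorem~\ref{thm:cov}}
Let $Q:=\E_Br''(X)$, and fix a unit vector $v$.

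\emph{Upper bound in the inner region.} Put $M=\Sigma^{1/2}r''\Sigma^{1/2}$, so that $\|M\|_{\op}\le\|r''\|_{\op}\le\eta$. Then
\[
(V'')^{-1}=\Sigma^{1/2}\big(I-M+M^2(I+M)^{-1}\big)\Sigma^{1/2}\preceq\Sigma-\Sigma r''\Sigma+\frac{\|r''\|_{\op}^2}{1-\eta}I .
\]
By \eqref{eq:bl},
\begin{equation}\label{eq:up}
\Var_B\langle v,X\rangle\le v^T(\Sigma-\Sigma Q\Sigma)v+\frac{\E_B\|r''(X)\|_{\op}^2}{1-\eta}.
\end{equation}

\emph{Lower bound in the inner region.} Let $\omega(x)=\min\{1,R-\|x\|\}$, which is $1$-Lipschitz and vanishes on $\partial B$. For a vector $u$, put $\xi=\omega\,\partial_uV-\partial_u\omega$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\E_B[g\xi]=\E_B[\omega\,\partial_ug]\qquad\text{for every Lipschitz $g$ on $B$.}
\end{equation}
Take $u=\Sigma v$, so that $\|u\|\le1$. The choices $g=1$, $g=\langle v,\cdot\rangle$ and $g=\omega\,\partial_uV$ yield, respectively,
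\begin{gather*}
\E_B\xi=0,\qquad\E_B[\langle v,X\rangle\xi]=v^T\Sigma v\ \E_B\omega\ge v^T\Sigma v-\Dc_1,\\
\E_B\xi^2=\E_B\big[\omega^2\partial_u^2V+(\partial_u\omega)^2\big]\le v^T(\Sigma+\Sigma Q\Sigma)v+\Dc_1 .
\end{gather*}
Here we used \eqref{eq:shell} and $\partial_u^2V\ge0$. Expanding $\Var_B(\langle v,X\rangle-\xi)\ge0$ now gives
\begin{equation}\label{eq:low}
\Var_B\langle v,X\rangle\ge v^T(\Sigma-\Sigma Q\Sigma)v-3\Dc_1 .
\end{equation}

\emph{Controlling the outer region.} By the law of total variance,
\[
\Var\langle v,X\rangle\ge(1-t_0)\Var_B\langle v,X\rangle\ge\Var_B\langle v,X\rangle-t_2,
\]
because $\Var_B\langle v,X\rangle\le R^2$ and $t_0R^2\le t_2$. Since $\|X-\E_BX\|\le2\|X\|$ outside $B$, we also have
\[
\Var\langle v,X\rangle\le\E\langle v,X-\E_BX\rangle^2\le\Var_B\langle v,X\rangle+4t_2.
\]

\emph{Conclusion.} Assumption~\ref{a2} and \eqref{eq:mom} give $\E_B\|r''(X)\|_{\op}^2\le K\tau^2p$. Combining this with \eqref{eq:up}, \eqref{eq:low} and the last two displays, we obtain
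\begin{equation}\label{eq:covQ}
\|\Cov(X)-\Sigma\|_{\op}\le\|Q\|_{\op}+\frac{K\tau^2p}{1-\eta}+3\Dc_1+4t_2 .
\end{equation}
Finally, $\|Q\|_{\op}\le\tau\E_B\|X\|\le\tau\sqrt{Kp}$.\qed

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

\subsection{Upper bounds and preliminary estimates}
Along the sequence, $K\to1$ and $R/\sqrt p\to\infty$. Hence $\Dc$ and $\Dc_1$ are at most $e^{-R^2/8}$ eventually. Since $\tau=\eta/R$, both $R\Dc$ and $R\Dc_1$ are $o(\tau)$. On $\mathcal P_1$ we have $\nu=\nu_B$ and $t_k=0$.

The function $s\mapsto2\Phi(s)-1$ is increasing and concave on $[0,\infty)$, vanishes at zero, and is of order $\min\{1,s\}$. Multiplying its argument by $1+o(1)$ therefore multiplies its value by $1+o(1)$. Moreover,
\begin{equation}\label{eq:small}
\tau\sqrt p=o\big(\min\{1,\tau p\}\big).
\end{equation}
All the upper bounds in Theorem~\ref{thm:opt} now follow from Theorems~\ref{thm:tv}--\ref{thm:cov}.

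For the lower bounds, choose orthonormal coordinates with $\Sigma e_1=e_1$, and write $x=(x_1,y)$. By \eqref{eq:w2}, $W_2(\nu,\gamma_B)=O(\tau p)=o(\sqrt p)$. The $L^2$ norms of a $1$-Lipschitz function under $\nu$ and $\gamma_B$ differ by at most this distance. Also $\gamma(B)\to1$ and
\[
\int_{B^c}\|x\|^2d\gamma\le R^{-2}\int\|x\|^4d\gamma\le 3p^2/R^2=o(p).
\]
Applying these observations to $\|x\|$ and to $x_1$ gives, uniformly over $\mathcal P_1$,
\begin{equation}\label{eq:pre1}
\E\|X\|^2=(1+o(1))p,\qquad\E X_1^2=o(p).
\end{equation}
On $\mathcal P_2$, inequality \eqref{eq:bl} gives $\Var\|X\|\le1/(1-\eta)$, and so
\begin{equation}\label{eq:pre2}
\E\|X\|=(1+o(1))\sqrt p .
\end{equation}

\subsection{Proof of parts (i)--(iii)}
Take the cubic
\[
r(x)=\tau\Big(\frac{x_1^3}6-\frac{x_1\|y\|^2}2\Big),\qquad
r''(x)=\tau\begin{pmatrix}x_1&-y^T\\-y&-x_1I\end{pmatrix}.
\]
The eigenvalues of $r''(x)$ are $\pm\tau\|x\|$ and $-\tau x_1$. Since $r''$ is linear in $x$, it follows that $\|r'''\|^*=\tau$, so $\nu\in\mathcal P_3$.

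We have $\partial_1V=x_1-\Theta$, where $\Theta(x):=\tau(\|x\|^2-2x_1^2)/2$ satisfies $\|\Theta'(x)\|=\tau\|x\|$. By \eqref{eq:pre1} and \eqref{eq:bl},
\[
m:=\E\Theta(X)=(1+o(1))\frac{\tau p}2,\qquad\Var\Theta(X)\le\frac{\tau^2\E\|X\|^2}{1-\eta}=O(\tau^2p).
\]
Use \eqref{eq:ibp} with $u=e_1$. Since $|\partial_1V|\le2R$ on $B$ and $\omega=1$ on $\{\|x\|\le R-1\}$, every $1$-Lipschitz $g$ with $|g|\le1$ satisfies
\[
\big|\E[\partial_1g-g\,\partial_1V]\big|\le(2+2R)\Dc_1=o(\tau).
\]
The choice $g=1$ gives $\E X_1=m+o(\tau)$, which proves (ii). The choice $g(x)=k_z(x_1-m)$, together with \eqref{eq:stein}, gives
\[
\PP(X_1-m>z)-(1-\Phi(z))=\E\big[(\Theta(X)-m)k_z(X_1-m)\big]+o(\tau)=O(\tau\sqrt p),
\]
uniformly in $z$. Since $x_1$ is standard normal under $\gamma$, this is (iii) with $e=e_1$. Finally, the event $\{x_1>m/2\}$ shows that
\[
\TV(\nu,\gamma)\ge2\Phi(m/2)-1-O(\tau\sqrt p).
\]
In view of \eqref{eq:small}, this proves (i).

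\subsection{Proof of part (iv)}
By \eqref{eq:up} with $v=e_1$, and because $\tau^2p=o(\tau\sqrt p)$, every $\nu\in\mathcal P_2$ satisfies
\begin{equation}\label{eq:covlow}
\|\Cov(X)-\Sigma\|_{\op}\ge1-\Var X_1\ge\E\,\partial_1^2r(X)-o(\tau\sqrt p).
\end{equation}

\emph{The class $\mathcal P_3$.} Let $\varrho=\sqrt{1+\|x\|^2}$ and $r=\frac\tau6\big(\varrho^3-1-\frac32\|x\|^2\big)$. Then $r$, $r'$ and $r''$ vanish at zero. For a unit vector $u$ and $c=\langle x,u\rangle/\varrho\in[-1,1]$, direct differentiation gives
\[
\partial_u^2r=\frac\tau2\big(\varrho(1+c^2)-1\big),\qquad\partial_u^3r=\frac\tau2(3c-c^3)\in[-\tau,\tau].
\]
A symmetric multilinear form on a Euclidean space attains its norm on the diagonal \citep{banach}. Hence $\|r'''\|^*\le\tau$ and $\nu\in\mathcal P_3$. Since $\partial_1^2r\ge\tau(\|x\|-1)/2$, the claim for $\mathcal P_3$ follows from \eqref{eq:pre2} and \eqref{eq:covlow}.

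\emph{The class $\mathcal P_2$.} Let $N=p^{1/8}$ and
\[
\beta(x_1)=N^2\big(1-\cos(x_1/N)\big),\qquad\sigma(x)=\sqrt{\|x\|^2+N^4}-N^2,\qquad r=\frac{\tau\,\beta\sigma}{1+3/N}.
\]
We have $|\beta'|\le N$, $|\beta|\le N\|x\|$, $\|\sigma'\|\le\|x\|/N^2$ and $\|\sigma''\|_{\op}\le N^{-2}$. The product rule gives
\[
\big\|(\beta\sigma)''-\sigma\cos(x_1/N)\,e_1e_1^T\big\|_{\op}\le3\|x\|/N .
\]
Since $(\|x\|-N^2)_+\le\sigma\le\|x\|$, it follows that $\nu\in\mathcal P_2$ and that
\[
\partial_1^2(\beta\sigma)\ge\|x\|-N^2-\|x\|(|x_1|+3)/N .
\]
The law $\nu$ is symmetric, so \eqref{eq:bl} gives $\E X_1^2\le1/(1-\eta)$. By the Cauchy--Schwarz inequality, \eqref{eq:pre1} and \eqref{eq:pre2}, we conclude that $\E\,\partial_1^2r(X)\ge(1-o(1))\tau\sqrt p$. Now \eqref{eq:covlow} completes the proof.\qed

\section{Proofs of Theorems \ref{thm:four} and \ref{thm:test}}

\subsection{Proof of Theorem~\ref{thm:four}}
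Taylor's theorem gives $\|r''(x)-r'''(0)[x]\|_{\op}\le\tau_4\|x\|^2/2$ on $B$. Assumption~\ref{a2} implies $\|r'''(0)[x]\|_{\op}\le\tau\|x\|$. Since $\gamma_B$ has mean zero, \eqref{eq:w2} gives $\|\E_BX\|\le K\tau p$. Therefore
\[
\|Q\|_{\op}\le\tau\|\E_BX\|+\frac{\tau_4}2\E_B\|X\|^2\le Kp\Big(\tau^2+\frac{\tau_4}2\Big),
\]
and the upper bound follows from \eqref{eq:covQ}.

For the lower bound, take $r=\tau^2\|x\|^4/24$. For unit $u$, we have $|\partial_u^3r|=\tau^2|\langle x,u\rangle|\le\tau$ on $B$ and $\partial_u^4r=\tau^2$. Thus $\nu\in\mathcal P_3$ and $\tau_4=\tau^2$. Since $r''=\tau^2(\|x\|^2I+2xx^T)/6$, we have $\partial_1^2r\ge\tau^2\|x\|^2/6$, and \eqref{eq:mom} gives $\E\|r''(X)\|_{\op}^2=O(\tau^4p^2)=o(\tau^2p)$. By \eqref{eq:up} and \eqref{eq:pre1}, $1-\Var X_1\ge(\frac16-o(1))\tau^2p$.\qed

\subsection{Proof of Theorem~\ref{thm:test}}
We use Herbst's argument \citep{ledoux}. Let $\Lambda(s)=\log\int e^{-sr}d\gamma_B$ and $d\nu_s=e^{-sr-\Lambda(s)}d\gamma_B$. For $1\le s\le2$, the function $sr$ satisfies Assumption~\ref{a1} with $(2\tau,2\eta)$ in place of $(\tau,\eta)$. Lemma~\ref{lem:rad}, applied to $\nu_s$, then gives
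\[
\int\|r'\|^2d\nu_s\le\frac{\tau^2}4\int\|x\|^4d\nu_s\le b^2.
\]
By \eqref{eq:lsi},
\[
s^2\Big(\frac{\Lambda(s)}s\Big)'=s\Lambda'(s)-\Lambda(s)=\KL(\nu_s\|\gamma_B)\le\frac{s^2b^2}2 .
\]
Integration over $[1,2]$ yields $\Lambda(2)-2\Lambda(1)\le b^2$. Equivalently, $d\nu_B/d\gamma_B$ has variance at most $e^{b^2}-1$ under $\gamma_B$. The Cauchy--Schwarz inequality now gives
\[
\Big|\E_Bg(X)-\int g\,d\gamma_B\Big|\le\sqrt{\frac{e^{b^2}-1}{\gamma(B)}},\qquad
\Big|\int g\,d\gamma_B\Big|=\frac{|\Cov_\gamma(g,\mathbf 1_B)|}{\gamma(B)}\le\sqrt{\frac{\gamma(B^c)}{\gamma(B)}} .
\]
The theorem follows from \eqref{eq:gtail} and $|\E g(X)|\le|\E_Bg(X)|+\E[|g(X)|\mathbf 1_{\{X\notin B\}}]$.\qed

\end{document}
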